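# The Price of Discretizing a Fixed Optimization Flow: Sharp Limits for Convergence-Rate-Matching Triggers

Claude

*Autonomous unpublished manuscript*

## Abstract

State-triggered discretization fixes a differential equation and adapts only the sampling times, so that a Lyapunov function keeps its decay rate. We determine how close this approach can come to acceleration when one flow must serve all condition numbers $\kappa$ in a range $[\kappa_1,R\kappa_1]$. We allow any finite-dimensional autonomous $C^1$ flow driven by the gradient and any Lyapunov function comparable to the squared distance to equilibrium. Performance is the rate certified by the Lyapunov decay together with a uniform minimum stepsize. For forward Euler, the least possible overhead over $\sqrt\kappa$ is $R^{1/8+o(1)}$. If only the gradient is held between samples, it is $\Theta(\log R)$, and on quadratics it is exactly $(1+o(1))\log R/(4\pi)$. The lower bounds hold already for scalar quadratics. Explicit linear flows attain both orders on all smooth strongly convex functions.

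## 1 Introduction

This paper studies how much of the acceleration phenomenon can be attributed to a differential equation alone. Vaquero and Cortés [1] discretize an optimization flow by holding its vector field until a Lyapunov inequality $\dot V\le-\alpha V$ is about to fail. A uniform lower bound $h$ on the stepsize then certifies a decay $e^{-\alpha h}$ per iteration. They do not observe acceleration, and they suggest better holds and other triggers as remedies.

One can also change the flow. High-resolution equations [3], for instance, contain a parameter that is matched to the smoothness constant. Retuning the flow in this way gives up the feature that makes triggering attractive, namely that the stepsize does all the adapting. We ask what the best flow, Lyapunov function and trigger can certify when the flow is not retuned.

**Summary of Results**

Fix the strong convexity constant and let $\kappa$ range over $[\kappa_1,R\kappa_1]$. The flow may depend on this range. The stepsize may depend on $\kappa$, and the Lyapunov function on the objective. The *overhead* is the certified asymptotic number of gradients needed to divide the distance to equilibrium by $e$, divided by $\sqrt\kappa$, at the worst $\kappa$ in the range. For the heavy-ball scheme of [1] it is at least of order $R^{1/2}$. We prove the following bounds as $R\to\infty$, uniformly in $\kappa_1$.

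| Implementation | Necessary for every flow, on quadratics | Attained on quadratics | Attained on smooth strongly convex functions |
|---|---|---|---|
| Forward Euler | $\Omega(R^{1/8}/\sqrt{\log R})$ | $O(R^{1/8})$ | $O(R^{1/8})$ |
| Gradient hold | $\frac{1-o(1)}{4\pi}\log R$ | $\frac{1+o(1)}{4\pi}\log R$ | $\frac{1+o(1)}{\sqrt2\,\pi}\log R$ |

The second lower bound follows from a stronger statement. For any flow, the values of $\log\kappa$ at which the overhead is below $1/\epsilon$ form a set of measure at most $(4\pi+o(1))/\epsilon$ as $\epsilon\to0$. Neither lower bound depends on the number of state variables.

**Related Work**

**State-Triggered Control.** The gradient hold is the "high-order hold" of Vaquero, Mestres and Cortés [2], who also study performance-based triggers. The works [1, 2] prove positive minimum inter-event times for specific flows. We bound these times from above for all flows.

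**Accelerated Methods in Optimization.** That discretization can destroy acceleration is documented in [4, 5], and proved for the heavy-ball method with constant parameters in [6]. Pasechnyuk-Vilensky and Takáč [7] identify a half-step phase barrier for momentum methods with finite memory. These works concern methods that are tuned anew for each $\kappa$.

The closest lower bound for general flows is due to Muehlebach and Jordan [8]. They linearize, as we do, and use the Nyquist criterion to recover the $\sqrt\kappa$ barrier when the characteristic roots are bounded. In discrete time, [10, 11] obtain that barrier from Tannenbaum's gain-margin theory [9], whose conformal map we borrow. These bounds treat one condition number at a time and stop at $\sqrt\kappa$. We exceed $\sqrt\kappa$ by coupling different sampling periods of the same flow. We know of no earlier bound of this kind.

The mechanism is a relative of Bode's gain–phase relation [12]. Our constructions use several time scales, an idea familiar from fractional-order loop shaping [13] and aggregated momentum [14].

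## 2 Preliminaries

### 2.1 Notation and Assumptions

We normalize the strong convexity constant to one. Let $\mathcal S_\kappa$ be the class of $1$-strongly convex functions with $\kappa$-Lipschitz gradient, in any dimension. Let $\mathcal Q_\kappa\subset\mathcal S_\kappa$ be the quadratics. Logarithms are natural.

A *flow* consists, for each dimension of $x$, of a finite-dimensional system
$$\dot p=X(p,u),\qquad x=\varphi(p),\qquad u=\nabla f(x),\tag{1}$$
where $X$ and $\varphi$ are $C^1$ and independent of $f$. We require a $C^1$ map $x\mapsto p_*(x)$ with $X(p_*(x),0)=0$ and $\varphi(p_*(x))=x$. We write $p_*$ for its value at the minimizer $x_*$. Examples are the gradient and heavy-ball flows, the displaced-gradient flow of [2], and Nesterov's high-resolution equation [3] in the variables $(x,\dot x+\sqrt s\,\nabla f(x))$.

### 2.2 Triggered Implementations and Certified Rates

Given a sample $\hat p$, put $\hat u=\nabla f(\varphi(\hat p))$. The *forward-Euler* implementation follows $p(t)=\hat p+tX(\hat p,\hat u)$. The *gradient hold* follows $\dot p=X(p,\hat u)$, $p(0)=\hat p$. Both use one gradient per step.

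**Definition 2.1.** A pair $a,h>0$ is *certified* for a function class if every $f$ in the class admits a function $V$, bounded above and below by positive multiples of $\|p-p_*\|^2$, such that
$$V(p(t))\le e^{-2at}V(\hat p)\qquad\text{for all }\hat p\text{ and all }t\in[0,h].\tag{2}$$
The *efficiency* at $\kappa$ is $\sqrt\kappa\,\sup ah$ over certified pairs, or zero if there are none. We denote it by $\mathsf E_{\mathcal Q}(\kappa)$ and $\mathsf E_{\mathcal S}(\kappa)$ for forward Euler, and by $\mathsf H_{\mathcal Q}(\kappa)$ and $\mathsf H_{\mathcal S}(\kappa)$ for the gradient hold.

The overhead is the reciprocal of the efficiency. A derivative-based or performance-based trigger with decay rate $\alpha$ and minimum inter-event time $h$ certifies $(\alpha/2,h)$. This is the form of [1, Theorem 3.3]. Clearly $\mathsf E_{\mathcal S}\le\mathsf E_{\mathcal Q}$ and $\mathsf H_{\mathcal S}\le\mathsf H_{\mathcal Q}$. Since $\sup ah$ is nonincreasing in $\kappa$, the efficiencies are measurable.

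For the heavy-ball flow of [1] on $f=\kappa x^2/2$, each eigenvalue $z$ satisfies $|1+tz|^2=1-2t+(1+\sqrt s)\kappa t^2\ge1-1/\kappa$. Hence $\mathsf E_{\mathcal Q}(\kappa)=O(\kappa^{-1/2})$ for large $\kappa$, whatever the trigger.

### 2.3 Linearization and Gain Margin

Take $f=\lambda x^2/2$ on $\mathbb R$, and let $A=\partial_pX$, $B=\partial_uX$ and $C=D\varphi$ at the equilibrium. The matrix $A$ is singular, because $Ap_*'(0)=0$ and $Cp_*'(0)=1$. At the equilibrium, a step of length $\tau$ has Jacobian $I+\tau(A+\lambda BC)$ for forward Euler, and
$$M_\lambda(\tau)=e^{\tau A}+\lambda\int_0^\tau e^{sA}ds\,BC$$
for the gradient hold. Suppose $(a,h)$ is certified for $\mathcal Q_\kappa$. Iterating (2) and differentiating at $p_*$ shows that the $k$th power of the Jacobian is $O(e^{-ak\tau})$. Its spectral radius is therefore at most $e^{-a\tau}$ for all $\lambda\in[1,\kappa]$ and $\tau\le h$.

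Define the meromorphic function
$$P_\tau(z)=-C(e^{z\tau}I-e^{\tau A})^{-1}\int_0^\tau e^{sA}ds\,B .$$
The following is the standard gain-margin argument [9, 11].

**Lemma 2.2.** *Let $(a,h)$ be certified for the gradient hold on $\mathcal Q_\kappa$, and let $\tau\le h$. Then $P_\tau(z)\notin[-1,-1/\kappa]$ for $\operatorname{Re}z>-a$. Moreover, $W=(1+\kappa P_\tau)/(1+P_\tau)$ is a holomorphic function of $q=e^{-z\tau}$ in $|q|<e^{a\tau}$. It omits $(-\infty,0]$, equals $1$ at $q=0$, and equals $\kappa$ at $q=1$.*

*Proof.* The polynomial $\chi_\lambda=\det(I-qM_\lambda(\tau))=\chi_0(1+\lambda P_\tau)$ is affine in $\lambda$, and has no zero in the disc for $\lambda\in[1,\kappa]$. This gives the first claim and the holomorphy of $W=\chi_\kappa/\chi_1$. If $W=-s\le0$ at some point, then $\chi_\lambda$ vanishes there for $\lambda=(\kappa+s)/(1+s)$, a contradiction. Finally, $\chi_\lambda=1$ at $q=0$. At $q=1$ we have $\chi_0=0$, so $\chi_\lambda=\lambda\chi_1$. $\square$

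We need two more facts. Let $W$ be holomorphic in $\operatorname{Re}z>-a$, real on the real axis, and omit $(-\infty,0]$. Harnack's inequality for $\operatorname{Re}\sqrt W$ shows that
$$(\sigma+a)^2W(\sigma)\ \text{ is nondecreasing for real }\sigma>-a.\tag{3}$$

Next, let $S(t)=-C\int_0^te^{sA}ds\,B$. For large $\operatorname{Re}z$ we have $P_\tau(z)=(1-e^{-z\tau})\sum_{k\ge1}S(k\tau)e^{-zk\tau}$. If $\tau=N\tau_0$ with $N$ an integer, averaging over the $N$th roots of unity and continuing analytically gives the aliasing formula
$$P_\tau(z)=\sum_{-N/2<j\le N/2}w_jP_{\tau_0}(z_j),\qquad z_j=z+\frac{2\pi ij}{\tau},\qquad w_j=\frac{1-e^{-z\tau}}{N(1-e^{-z_j\tau_0})}.\tag{4}$$

## 3 Triggered Discretization of a Fixed Flow

### 3.1 A Limit for the Gradient Hold

**Theorem 3.1.** *For every $\theta>0$ there is $\epsilon_0>0$ such that, for every flow and every $0<\epsilon\le\epsilon_0$,*
$$\operatorname{meas}\{\log\kappa:\ \kappa\ge1,\ \mathsf H_{\mathcal Q}(\kappa)>\epsilon\}\le\frac{4\pi+\theta}{\epsilon}.$$
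*Consequently $\inf_{\kappa_1\le\kappa\le R\kappa_1}\mathsf H_{\mathcal Q}(\kappa)\le(4\pi+o(1))/\log R$, uniformly in the flow and in $\kappa_1$.*

The proof encodes the flow by a positive measure on frequencies. Tolerating the delay of the hold at curvature $\kappa$ requires mass near the corresponding oscillation frequency. That mass raises the oscillation frequency at all larger curvatures, which then require more mass.

*Proof.* Fix $\beta\in(0,1/2)$ and let $I=(e^{-2\beta},e^{-\beta}]$. Asymptotic notation refers to $\epsilon\to0$ and depends only on $\beta$. Let $K$ be a nonempty finite set of numbers $\kappa\ge\epsilon^{-50}$ with $\mathsf H_{\mathcal Q}(\kappa)>\epsilon$, whose logarithms are at least $2\beta$ apart. We show that
$$\#K\le\frac{2\pi+o(1)}{|I|\,\epsilon}.\tag{5}$$
This suffices. Integrating (5) over the translates of $2\beta\mathbb Z$ bounds the measure in the theorem by $50\log(1/\epsilon)+2\beta(2\pi+o(1))/(|I|\epsilon)$, and $|I|/\beta\to1$ as $\beta\to0$.

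For each $\kappa\in K$ choose a certified pair with $a_\kappa h_\kappa\sqrt\kappa\ge\epsilon$. Rescale time so that $\max a_\kappa=1$. Then $h_\kappa\ge\epsilon/\sqrt\kappa$. Put $\kappa_0=\max K$, $\tau_0=\epsilon/\sqrt{\kappa_0}$ and $P=P_{\tau_0}$.

• **Step 1: the measure.** By Lemma 2.2 and the Herglotz representation of functions with positive real part on the disc, for $\operatorname{Re}z>0$ we have
$$\Psi(z):=\sqrt{\frac{\kappa_0^{-1}+P(z)}{1+P(z)}}=\int k(z-i\xi)\,d\nu(\xi),\qquad k(z)=\frac{\tau_0}2\coth\frac{\tau_0z}2 .$$
Here $\nu$ is an even positive measure on $[-\pi/\tau_0,\pi/\tau_0]$. Letting $z\to+\infty$ shows that its mass is $2/\epsilon$. For $0<\operatorname{Re}z\le1/\tau_0$,
$$|k(z)|=O\Big(\frac1{\operatorname{Re}z+\operatorname{dist}(\operatorname{Im}z,\,2\pi\mathbb Z/\tau_0)}\Big),\qquad k(z)=\frac1z+O(\tau_0)\ \text{ if }|\operatorname{Im}z|\le\frac{3\pi}{2\tau_0}.\tag{6}$$

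Let $m(s)=\nu([-s,s])$. Take $\kappa'\in K$ with $a_{\kappa'}=1$, and put $T=P/(1+P)$ and $\sigma=1/\epsilon$. Lemma 2.2 and (3) give $1+(\kappa'-1)T(\sigma)\ge\kappa'/(1+\sigma)^2$. In particular $T(\sigma)>0$, and
$$\Psi(\sigma)^2=\kappa_0^{-1}+(1-\kappa_0^{-1})T(\sigma)\ge(1+\sigma)^{-2}-1/\kappa'.$$
Thus $\sigma\Psi(\sigma)\ge1-o(1)$. On the other hand, (6) gives $\sigma\Psi(\sigma)=\int\sigma^2(\sigma^2+\xi^2)^{-1}d\nu+o(1)\le m(\epsilon^{-2})+o(1)$. Therefore
$$1-o(1)\le m(s)\le2/\epsilon\qquad\text{for all }s\ge\epsilon^{-2}.\tag{7}$$

• **Step 2: regular scales.** Call $\kappa\in K$ *regular* if
$$\kappa\le\epsilon^{50}\kappa_0\qquad\text{and}\qquad m(\epsilon^{-20}\sqrt\kappa)\le(1+\epsilon^{0.9})\,m(\epsilon^{20}\sqrt\kappa).$$
The first condition fails for $O(\log(1/\epsilon))$ elements of $K$. Any point lies in $O(\log(1/\epsilon))$ of the intervals $(\epsilon^{20}\sqrt\kappa,\epsilon^{-20}\sqrt\kappa]$. By (7), the total increase of $\log m$ over their union is $O(\log(1/\epsilon))$. Hence only $O(\epsilon^{-0.9}\log^2(1/\epsilon))=o(1/\epsilon)$ elements are irregular.

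Fix a regular $\kappa$. Put $\bar m=m(\epsilon^{20}\sqrt\kappa)$, $\omega=\bar m\sqrt\kappa$ and $\ell=\epsilon^{-0.01}$. Let $\tau=N\tau_0$ be the largest multiple of $\tau_0$ with $\omega\tau\le\epsilon\min\{\bar m,\ell\}$. Then $\tau\le h_\kappa$ and $N\le\sqrt{\kappa_0/\kappa}$. Since $\omega\tau_0\le2\epsilon^{25}$,
$$\omega\tau=(1-o(1))\,\epsilon\min\{\bar m,\ell\}.\tag{8}$$

In Steps 3 and 4 we measure frequencies in units of $\omega$ and times in units of $1/\omega$, and we divide $\nu$ by $\bar m$. In these units,
$$\psi:=\sqrt\kappa\,\Psi=\int k(z-i\xi)\,d\nu(\xi),\qquad \tau_0\le2\epsilon^{25},\qquad \epsilon/3\le\tau\le\epsilon^{0.99}.$$
Regularity gives a splitting $\nu=\nu_1+\nu_2+\nu_3$, where

- $\nu_1$ has mass $1$ and is supported in $|\xi|\le2\epsilon^{20}$;
- $\nu_2$ has mass at most $\epsilon^{0.9}$;
- $\nu_3$ has mass at most $4/\epsilon$ and is supported in $|\xi|\ge\Xi:=\epsilon^{-18}$.

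• **Step 3: expansion of $P_\tau$.** Let $\delta=\epsilon^{1.05}$ and
$$\Gamma^*(y)=\int\frac{d\nu_2(\xi)}{\delta+\operatorname{dist}(y-\xi,\,2\pi\mathbb Z/\tau)} .$$
We have $\int_I\Gamma^*dy=O(\epsilon^{0.9}\log(1/\epsilon))$. Hence $\Gamma^*(y)\le\epsilon^{0.7}$ for all $y\in I$ outside a set of measure $o(1)$. Fix such a $y$, and let $z=\sigma+iy$ with $\delta\le\sigma\le\sqrt\epsilon$. By (6),
$$\psi(z)=\frac1z+\Gamma(z)+O(\epsilon^{17}),\qquad\Gamma(z):=\int\frac{d\nu_2(\xi)}{z-i\xi}=O(\epsilon^{0.7}).$$

To bound the other terms of (4), let $s(\xi)^2=\sum_{j\ne0}|k(z_j-i\xi)|^2/|j|$. The numbers $\operatorname{Im}z_j$ are equally spaced modulo $2\pi/\tau_0$, with spacing $2\pi/\tau$. So (6) yields
$$\sum_j|k(z_j-i\xi)|^2=O\big([\delta+\operatorname{dist}(y-\xi,2\pi\mathbb Z/\tau)]^{-2}\big).\tag{9}$$
We treat the three parts of $\nu$ in turn.

- On the support of $\nu_1$ we have $|k(z_j-i\xi)|=O(\tau/|j|)$ for $j\ne0$, so $s=O(\tau)$.
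- By (9), $\int s\,d\nu_2=O(\Gamma^*(y))=O(\epsilon^{0.7})$.
- On the support of $\nu_3$, the indices $|j|\ge\Xi\tau/20$ contribute $O(1/(\Xi\tau\delta^2))$ to $s^2$, by (9). The remaining indices have $|\operatorname{Im}z_j|\le\Xi/2$ and contribute $O(\tau/\Xi)$. Thus $s=O(\epsilon^7)$.

Minkowski's inequality now gives $\sum_{j\neq0}|\psi(z_j)|^2/|j|=O(\epsilon^{1.4})$.

The definition of $\Psi$ can be rewritten as
$$\kappa P=\frac{\psi^2-\kappa/\kappa_0}{1-\psi^2/\kappa}.$$
At every $z_j$ we have $|\psi|=O(1/(\epsilon\delta))$, so the denominator is $1+O(\epsilon^{45})$. In (4), $w_0=1-z\tau/2+O(\tau^2+\tau_0)$, and $w_j=O(\tau/|j|)$ for $j\ne0$. The terms $j\ne0$ therefore contribute $O(\tau\epsilon^{1.4}+\tau(\kappa/\kappa_0)\log(2N))=o(\epsilon)$ to $\kappa P_\tau$. Uniformly in the admitted $y$ and $\sigma$,
$$\kappa P_\tau(z)=\frac1{z^2}+\frac{2\Gamma(z)-\tau/2}{z}+o(\epsilon).\tag{10}$$

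• **Step 4: stability requires mass.** The real part of (10) is $-y^{-2}+o(1)$, which lies in $(-\kappa,-1)$. By Lemma 2.2, the imaginary part cannot vanish for $\sigma\in[\delta,\sqrt\epsilon]$. At $\sigma=\sqrt\epsilon$ it is negative, because $\operatorname{Im}z^{-2}=-2\sigma y/|z|^4$ dominates the other terms. It is therefore negative at $\sigma=\delta$, where it equals $-(2\operatorname{Re}\Gamma-\tau/2)/y+o(\epsilon)$. Hence
$$\int\frac{\delta\,d\nu_2(\xi)}{\delta^2+(y-\xi)^2}=\operatorname{Re}\Gamma(\delta+iy)\ge(1-o(1))\frac\tau4 .$$
Integrate over the admitted $y$ at distance at least $\sqrt\epsilon$ from the endpoints of $I$. The left side gives at most $\pi\nu_2(I)+O(\epsilon^{0.9}\delta/\sqrt\epsilon)$. Thus $\nu_2(I)\ge(1-o(1))|I|\tau/(4\pi)$.

• **Step 5: summation.** Return to the original units. By (8) and the evenness of $\nu$,
$$m(e^{-\beta}\omega)-m(e^{-2\beta}\omega)\ge(1-o(1))\frac{|I|\epsilon}{2\pi}\,\bar m\min\{\bar m,\ell\}.$$
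Both values on the left lie in $[\bar m,(1+\epsilon^{0.9})\bar m]$, so
$$\int_{m(e^{-2\beta}\omega)}^{m(e^{-\beta}\omega)}\frac{ds}{s\min\{s,\ell\}}\ge(1-o(1))\frac{|I|\epsilon}{2\pi}.$$
Since $\bar m$ is nondecreasing in $\kappa$, the frequencies $\omega$ of distinct regular $\kappa$ differ by a factor of at least $e^\beta$. The ranges of integration therefore do not overlap. By (7), the integrals sum to at most
$$\int_{1-o(1)}^{2/\epsilon}\Big(\frac1{s^2}+\frac1{\ell s}\Big)ds=1+o(1).$$
Together with Step 2, this proves (5). $\square$

### 3.2 A Flow That Attains the Limit

Consider the linear flow
$$\dot x=\sum_{j=0}^J\frac{m_j}{b_j}(\zeta_j-x),\qquad\dot\zeta_j=b_j(x-\zeta_j-u),\qquad b_0=1,\quad\sum_{j=0}^J\frac{m_j}{b_j}=c.\tag{11}$$
Its equilibrium is $x=\zeta_0=\dots=\zeta_J=x_*$. For $J=0$ it is a heavy-ball flow, and the energy $U$ below extends the one in [15]. Each further state adds a little damping near the frequency $b_j$.

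**Theorem 3.2.** *For every $\theta>0$ there is $R_0$ such that the following holds for all $R\ge R_0$ and $\kappa_1\ge1$. There are two flows of the form (11), with a constant gain on the gradient and $J=O_\theta(\log R)$, which for all $\kappa\in[\kappa_1,R\kappa_1]$ satisfy, respectively,*

*(i) $\mathsf H_{\mathcal Q}(\kappa)\ge(4\pi-\theta)/\log R$, with $c=1$;*

*(ii) $\mathsf H_{\mathcal S}(\kappa)\ge(\sqrt2\,\pi-\theta)/\log R$, with $c=2$.*

The certified stepsize is explicit, see (12), so the implementation needs no knowledge of the minimizer.

*Proof.* Fix $\vartheta\in(0,1/10)$ and put $\epsilon=1/\log R$. Asymptotic notation refers to $R\to\infty$ and depends only on $\vartheta$. We drive (11) with the gradient of $(1+\vartheta)f$ and rename this function $f$. It is $(1+\vartheta)$-strongly convex and $L$-smooth, where $L=(1+\vartheta)\kappa\in[L_1,RL_1]$ and $L_1=(1+\vartheta)\kappa_1$. Set
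$$J=\Big\lceil\frac{1+\vartheta}{2\vartheta\epsilon}\Big\rceil,\quad\Delta=\frac{1-\vartheta}J,\quad b_j=\epsilon^{1/4}e^{j\vartheta}\sqrt{\max\{L_1,1/\epsilon\}},\quad m_j=\frac{2c\Delta}{(1-j\Delta)^3}\qquad(1\le j\le J).$$
Then $m_j=O(\epsilon)$ and $b_j\ge\epsilon^{-1/4}$ for $j\ge1$. The constraint in (11) gives $m_0=c-o(1)$. We show that $a=1-o(1)$ and
$$h=(1-5\vartheta)\,\frac{4\pi\epsilon}{c^{3/2}\sqrt L}\tag{12}$$
form a certified pair. Taking $\vartheta$ small then proves the theorem.

• **Step 1: the energy.** Translate so that $x_*=0$ and $f(0)=0$. With $y_j=m_j\zeta_j/b_j$ and $r=u-x$, the flow reads
$$\dot x=\sum_jy_j-cx,\qquad\dot y_j=-b_jy_j-m_jr.$$
Define
$$\tilde f=f-\tfrac12\|x\|^2,\qquad U=\tilde f(x)+\sum_{j\ge0}\frac{\|y_j\|^2}{2m_j},\qquad D=\sum_{j\ge1}\frac{b_j\|y_j\|^2}{m_j}.$$
Since $\tilde f\ge\vartheta f/(1+\vartheta)$ and $\sum m_j=O(1)$, the quantities $\|x\|$, $\sum\|y_j\|$, $\|\dot x\|$ and $\|\nabla f(x)\|/\sqrt L$ are all $O(\sqrt U)$.

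Consider one hold on $[0,t]$ with $0<t\le h$. Write $u=\nabla f(\hat x)$ and $U_0=U(0)$. Differentiation gives
$$\dot U=\langle\nabla f(x)-u,\dot x\rangle-c\langle u-x,x\rangle-\sum_{j\ge0}\frac{b_j\|y_j\|^2}{m_j}.\tag{13}$$
In particular $\dot U\le O(\sqrt L)(U+U_0)$. Since $h\sqrt L=O(\epsilon)$, Gronwall's inequality yields
$$U(s)\le2U_0,\qquad U(t)\le U(s)+O(\epsilon U_0)\qquad(0\le s\le t).\tag{14}$$

We have $c\langle u-\hat x,\hat x\rangle\ge2\tilde f(\hat x)$. For $c=2$ this follows from the convexity of $\tilde f$. For $c=1$ and quadratic $f$ it is an identity. Replacing $\hat x$ by $x(s)$, with $u$ fixed, changes each side by $O(\epsilon U_0)$. Integrating (13) thus gives
$$U(t)-U_0\le\mathcal B-\int_0^t\big(2U+(1-\epsilon^{1/4})D\big)ds+O(\epsilon tU_0),\tag{15}$$
where $\mathcal B=f(x(t))-f(\hat x)-\langle u,x(t)-\hat x\rangle$.

It is enough to find a function of the state $V=(1+o(1))U$ such that
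$$V(t)-V(0)\le-2\int_0^tU\,ds+o(1)\,tU_0.\tag{16}$$
Indeed, (14) then gives $(1+2t)V(t)\le(1+o(1)t)V(0)$. As $h=o(1)$, this is (2) with $a=1-o(1)$.

If $L<1/\epsilon$, then $\mathcal B=O(Lt^2U_0)=O(\sqrt\epsilon\,tU_0)$, and $V=U$ works. From now on assume $L\ge1/\epsilon$.

• **Step 2: the available damping.** Call $j$ *slow* if $b_j\le\sqrt L$, and *fast* otherwise. Put
$$M=\sum_{\rm slow}m_j,\qquad\omega^2=ML,\qquad\rho_j=\frac1{\omega^2+b_j^2},\qquad\gamma_j=(1-\vartheta)b_j,\qquad\Sigma_i=\sum_{j\ge1}\gamma_jm_j\rho_j^{\,i}\quad(i=1,2).$$
If $j_*$ is the last slow index, a Riemann sum gives $M=c(1-j_*\Delta)^{-2}+o(1)$. Hence $m_j=(2+o(1))\Delta c^{-1/2}M^{3/2}$ whenever $|j-j_*|$ stays bounded. Also $b_1/\omega\to0$ and $b_J/\omega\to\infty$, uniformly in $L$.

We have $b_j\rho_j=\operatorname{sech}(\log(b_j/\omega))/(2\omega)$. By unimodality, $\vartheta\sum_{j\in\mathbb Z}\operatorname{sech}(s+j\vartheta)\ge\pi-\vartheta$ for every $s$. Therefore, for large $R$,
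$$\Sigma_1\ge(1-\vartheta)(\pi-\vartheta-o(1))\frac{\Delta M}{\vartheta\sqrt{cL}}\ge(1-4\vartheta)\frac{2\pi\epsilon M}{\sqrt{cL}}\ge\frac{chM}2+\frac{\vartheta h}3.\tag{17}$$
Summing geometric series gives $\Sigma_1=O(h)$ and $\Sigma_2=O(h/L)$. Combined with Cauchy–Schwarz, it also gives
$$\Big\|\sum_{\rm fast}y_j\Big\|^2=O(hD),\qquad\Big\|\sum_{{\rm slow},\,j\ge1}b_jy_j\Big\|^2=O(hLD).\tag{18}$$

• **Step 3: the Lyapunov function.** Let $v=\sum_{\rm slow}y_j-cx$ and $\eta=ch/2+L\Sigma_2+\sqrt\epsilon\,h=O(h)$. Define
$$Q(g,p)=-\eta\langle g,v\rangle+\sum_{j\ge1}\gamma_j\big(2\rho_j\langle g,y_j\rangle+m_jb_j\rho_j^2\|g\|^2\big),\qquad V=U+Q(\nabla f(x),p).$$
Since $\sum_{j\ge1} m_jb_j^2\rho_j^2=O(\epsilon/L)$, Cauchy–Schwarz gives $V=(1+O(\sqrt\epsilon))U$.

Let $d=(\nabla f(x(t))-u)/t$ and $g(s)=u+sd$. Then $g$ agrees with $\nabla f(x)$ at both ends of the hold, and $\|g\|^2=O(LU_0)$. We have $\mathcal B\le\frac{ct}2\int_0^t\langle d,\dot x\rangle ds$, by convexity if $c=2$ and with equality in the quadratic case $c=1$. Cocoercivity gives $\int_0^t\langle d,\dot x\rangle ds\ge t\|d\|^2/L$. Hence
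$$\mathcal B\le\int_0^t\Big(\eta\langle d,\dot x\rangle-\big(\Sigma_2+\sqrt\epsilon\,h/L\big)\|d\|^2\Big)ds.\tag{19}$$

Now differentiate $Q(g(s),p(s))$. The $j$th bracket in $Q$ has derivative
$$2\rho_j\langle d-b_jg,y_j\rangle-2m_j\rho_j\langle g,r\rangle+2m_jb_j\rho_j^2\langle g,d\rangle .$$
Bound its first term by $\|y_j\|^2/m_j+m_j\rho_j^2\|d-b_jg\|^2$ and use $b_j^2\rho_j^2=\rho_j-\omega^2\rho_j^2$. The terms in $\langle g,d\rangle$ cancel. Summing with the weights $\gamma_j$ gives at most
$$(1-\vartheta)D+\Sigma_2\|d\|^2+(\Sigma_1-ML\Sigma_2)\|g\|^2-2\Sigma_1\langle g,r\rangle .$$
Moreover $\dot v=-Mr-\sum_{\rm slow}b_jy_j-c\dot x$. The integrand of (19) plus $\dot Q$ is therefore at most
$$(1-\vartheta)D-\sqrt\epsilon\,\frac hL\|d\|^2+\Big(\frac{chM}2+\sqrt\epsilon\,hM-\Sigma_1\Big)\|g\|^2+\mathcal R,$$
where
$$\mathcal R=\eta\Big\langle d,\sum_{\rm fast}y_j\Big\rangle+(\eta M-2\Sigma_1)\langle g,r-g\rangle+\eta\Big\langle g,\sum_{\rm slow}b_jy_j+c\dot x\Big\rangle .$$

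By (17), the coefficient of $\|g\|^2$ is at most $-\vartheta h/4$. Using (18), $\|r-g\|\le h\|d\|+\|x\|$, $h\sqrt L=O(\epsilon)$ and Young's inequality, we obtain
$$|\mathcal R|=O(\epsilon)\big(D+h\|d\|^2/L+h\|g\|^2+U_0\big).$$
For large $R$, the integrand of (19) plus $\dot Q$ is thus at most $(1-\vartheta/2)D+O(\epsilon U_0)$. Integrating and adding (15) proves (16). $\square$

### 3.3 Forward Euler

The flow (11) contains states that are much faster than the sampling rate at small $\kappa$. The gradient hold integrates them exactly, whereas forward Euler would make them unstable. No other flow avoids this difficulty. The proof is in the supplementary material below.

**Theorem 3.3.** *There are absolute constants $c_0,C_0,R_0>0$ such that, for all $R\ge R_0$ and $\kappa_1\ge1$:*

*(i) every flow has some $\kappa\in[\kappa_1,R\kappa_1]$ with $\mathsf E_{\mathcal Q}(\kappa)\le C_0R^{-1/8}\sqrt{\log R}$;*

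*(ii) some linear flow with three vector states has $\mathsf E_{\mathcal S}(\kappa)\ge c_0R^{-1/8}$ for all $\kappa\in[\kappa_1,R\kappa_1]$.*

## 4 Conclusions and Future Work

For a fixed flow, the choice of hold determines how close a certified rate can come to acceleration. Passing from forward Euler to the gradient hold reduces the best overhead from a power of $R$ to a logarithm. Within Definition 2.1, no flow, Lyapunov function or trigger removes that logarithm.

*Remaining gaps.* On the full class $\mathcal S_\kappa$, the optimal constant for the gradient hold lies between $\sqrt2\,\pi$ and $4\pi$. We have not determined it. For forward Euler, a factor $\sqrt{\log R}$ separates the two bounds.

*Beyond uniform stepsize guarantees.* Our lower bounds concern the product of the decay rate and the minimum inter-event time. They do not bound average stepsizes, nor schedules that let the Lyapunov function increase. Some such restriction is necessary, since Chebyshev stepsizes accelerate the fixed gradient flow on quadratics [16]. Holds that evaluate the gradient at a stepsize-dependent predicted point are also outside our model.

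## Supplementary Material

Implied constants are absolute throughout.

**Proof of Theorem 3.3(i)**

Shrinking the range by a factor $8$, assume $\kappa_1\ge8$. Put
$$N=\lceil\log R\rceil,\qquad\kappa_2=N^2\sqrt R\,\kappa_1,\qquad\kappa_3=R\kappa_1,\qquad\epsilon=\Lambda R^{-1/8}\sqrt N,$$
where $\Lambda\ge1$ is a constant. Suppose that $\mathsf E_{\mathcal Q}(\kappa_i)>\epsilon$ for $i=1,2,3$. We derive a contradiction when $\Lambda$, and then $R$, are large.

Choose three certified pairs witnessing this, and rescale time so that the largest rate is $1$. Let $h_i=\epsilon/\sqrt{\kappa_i}$. By Section 2.3, the eigenvalues of $A+\lambda BC$ lie in the disc $|1+h_iz|\le1$ for $\lambda\in[1,\kappa_i]$. Letting the step tend to zero shows that they also satisfy $\operatorname{Re}z\le-1$ for $\lambda\in[1,\kappa_1]$. Write
$$\frac{\det(zI-A-\lambda BC)}{\det(zI-A-BC)}=1+(\lambda-1)T(z),\qquad T(z)=\frac{t_1}z+\frac{F(1/z)}{z^2},$$
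with $F$ holomorphic near $0$. Since $A$ is singular, $T(0)=1$. As in Lemma 2.2, $W_i=1+(\kappa_i-1)T$ is holomorphic and omits $(-\infty,0]$ outside the $i$th disc. The same holds for $W_1$ in $\operatorname{Re}z>-1$.

• **Bounds at infinity.** As a function of $q=1/(1+h_iz)$, $\sqrt{W_i}$ has positive real part in the unit disc and equals $1$ at $0$. Its first Taylor coefficient therefore has modulus at most $2$, and $|\sqrt{W_i}|\le3$ for $|q|\le1/2$. Apply the first fact with $i=3$. The second, with $i=1$, gives $T=O(1/\kappa_1)$ for $|z|\ge3/h_1$. With Cauchy's estimate and the maximum principle, we obtain
$$t_1=O\Big(\frac1{\epsilon\sqrt{\kappa_3}}\Big),\qquad F(w)=O(\epsilon^{-2})\quad\text{for }|w|\le h_1/3.\tag{20}$$

• **Bounds on the real axis.** By (3) with $a=1$, $W_1(1)\ge\kappa_1/4$, so $T(1)\ge1/7$. By (3) with $a=0$, the function
$$\frac{\sigma^2W_3(\sigma)}{\kappa_3-1}=\frac{\sigma^2}{\kappa_3-1}+t_1\sigma+F(1/\sigma)$$
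is nondecreasing. It is therefore at least $1/7$ for $\sigma\ge1$. For $\sigma\le\sigma_*:=\epsilon\sqrt{\kappa_3}/N$, the first two terms on the right are $o(1)$. For $|w|\le1/\sigma_*=o(h_1)$, Schwarz's lemma and (20) give $F(w)-F(0)=O(\epsilon^{-2}/(h_1\sigma_*))=O(1/N)$. It follows that
$$F(0)\ge1/8,\qquad0\le F(w)\le2F(0)\quad\text{for }0\le w\le h_1/3.$$

• **Extension to a disc.** On $|w|\le h_1/9$, the Taylor polynomial $F_N$ of degree $N$ differs from $F$ by $O(\epsilon^{-2}3^{-N})=o(1)$. Hence $|F_N|\le3F(0)$ on $[0,h_1/9]$. Markov's polynomial inequality, applied $k$ times, gives $|F_N^{(k)}(0)|\le3F(0)(18N^2/h_1)^k$. So $F=O(F(0))$ on $|w|\le h_1/(9N^2)$. On this disc Schwarz's lemma yields
$$F(w)=F(0)\big(1+O(N^2|w|/h_1)\big).$$

• **A weakly damped eigenvalue.** Let $\omega=\sqrt{\kappa_2}/4$ and $\lambda=1+\omega^2/F(0)\le\kappa_2$. Put
$$\eta=\frac{\sqrt{\kappa_2}}{\epsilon\sqrt{\kappa_3}}+\frac{N^2}{h_1\sqrt{\kappa_2}}=\frac{2\epsilon}{\Lambda^2}=o(1).$$
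For $|z-i\omega|\le\omega/2$, the preceding estimates give
$$z^2\big(1+(\lambda-1)T(z)\big)=z^2+\omega^2+O(\eta\,\omega^2).$$
By Rouché's theorem, $A+\lambda BC$ has an eigenvalue $z=i\omega(1+O(\eta))$. The condition $|1+h_2z|\le1$ forces $h_2\le2|\operatorname{Re}z|/|z|^2=O(\eta/\omega)$. This says that $\epsilon=O(\epsilon/\Lambda^2)$, which is false for large $\Lambda$. $\square$

**Proof of Theorem 3.3(ii)**

Replace $f$ by $2f$. It is now $2$-strongly convex and $L$-smooth, with $L\in[L_1,RL_1]$ and $L_1=2\kappa_1$. For a small absolute constant $\vartheta$, put
$$b=R^{1/8}\sqrt{L_1},\qquad\beta=R^{-3/8}/\sqrt{L_1},\qquad h=\vartheta R^{-1/8}/\sqrt L.$$
Each of $h\sqrt L$, $hb$ and $h\beta L$ is at most $\vartheta$. In addition,
$$h\le\vartheta\beta\quad\text{if }L\ge L_1\sqrt R,\qquad\qquad hL\le\vartheta b\quad\text{if }L\le L_1\sqrt R.\tag{21}$$

Take (11) with $J=1$, $c=2$, $b_1=b$, $m_1=1$ and $m_0=2-1/b$, and add the term $-\beta u$ to $\dot x$. Use the variables $y_j$, $r$ and the energy $U$ from the proof of Theorem 3.2, and let $v=y_0+y_1-2x$. All quantities are evaluated at the sample, and primes denote components of the vector field there:
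$$x'=v-\beta u,\qquad y_0'=-y_0-m_0r,\qquad y_1'=-by_1-r.$$

Let $Z=U+\beta\|u\|^2+b\|y_1\|^2$. Since $\|x\|\le\|u\|/2$, we have $\langle r,u\rangle\ge\|u\|^2/2$. Therefore
$$U'=-2\langle r,x\rangle-\beta\langle r,u\rangle-\|y_0\|^2/m_0-b\|y_1\|^2\le-Z/2 .$$
The vectors $y_0'$, $y_1'$ and $v'$ have norm $O(\|u\|+b\|y_1\|+\sqrt U)$, so
$$h\big(\|y_0'\|^2+\|y_1'\|^2+\|v'\|^2\big)=O(h\|u\|^2+\vartheta Z).\tag{22}$$

Consider an Euler step of length $t\in(0,h]$, and write $[G]$ for the increment of a quantity $G$ divided by $t$. Let $d=[\nabla f]$ and $Y=Z+h\|d\|^2/L$. Convexity, the cocoercivity inequality $\langle d,x'\rangle\ge\|d\|^2/L$ and (22) give
$$[U]\le U'+t\langle d,x'\rangle+\tfrac t2\big(\|y_0'\|^2+\|y_1'\|^2\big)\le-\frac Y2+2h\langle d,x'\rangle+O(h\|u\|^2+\vartheta Z).$$
Next, $[\langle\nabla f,v\rangle]=\langle d,v\rangle+\langle u+td,v'\rangle$. We also have $h\beta\|d\|\|u\|\le\sqrt\vartheta\,Y$ and $h\|u+td\|\|v'\|=O(h\|u\|^2+\vartheta Y)$. Thus, for an absolute constant $C_1$,
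$$[U-2h\langle\nabla f,v\rangle]\le-Y/2+C_1h\|u\|^2+O(\sqrt\vartheta\,Y).$$

If $L\ge L_1\sqrt R$, then $h\|u\|^2\le\vartheta Y$ by (21), and we take $V=U-2h\langle\nabla f,v\rangle$.

Otherwise (21) gives $h\|d\|\|y_1\|\le\sqrt\vartheta\,Y$. Moreover $hb\|u\|\|y_1\|+h^2\|d\|\|y_1'\|=O(\sqrt\vartheta)(h\|u\|^2+Y)$. For small $\vartheta$, it follows that
$$h[\langle\nabla f,y_1\rangle]=h\langle d,y_1\rangle+h\langle u+td,-by_1-r\rangle\le-\frac h4\|u\|^2+O(\sqrt\vartheta\,Y).$$
In this case we take $V=U-2h\langle\nabla f,v\rangle+4C_1h\langle\nabla f,y_1\rangle$.

In both cases $V=(1+O(\vartheta))U$, and $[V]\le-Y/4\le-V/8$ for small $\vartheta$. Hence $(1/16,h)$ is certified, and $\sqrt\kappa\,h/16=\vartheta R^{-1/8}/(16\sqrt2)$. $\square$
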